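# Whether All Min-Fill Orders of a Dynamic Bayesian Network Have Bounded Width Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract:** Elimination orders that process a dynamic Bayesian network (DBN) one slice at a time have width independent of the time span T. Darwiche bounded this width by two structural parameters, and observed experimentally that the unconstrained min-fill heuristic deteriorates as T grows. We show that his bounds have no computable counterpart for unconstrained min-fill. From any two-counter machine we construct a DBN with n connected variables per slice. If the machine halts, all min-fill orders have width bounded independently of T. If it does not, min-fill with ties broken in favor of the earliest slice has width at least nT/4 whenever T is a power of two. Hence it is undecidable whether min-fill has bounded width on a given DBN, both for worst-case tie-breaking and for the earliest-slice rule. Even among the DBNs on which this width is bounded, no computable function of the network bounds it.

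**Keywords:** Dynamic Bayesian networks, elimination orders, min-fill, lower bounds, undecidability.

## 1 Introduction

A dynamic Bayesian network (DBN) is specified by a slice of n variables, the edges within that slice, and the edges from one slice to the next. Its *T-expansion* consists of T consecutive slices. As in [5], we require each slice to be connected. The cost of variable elimination is exponential in the width of the elimination order, so long spans call for orders whose width does not grow with T.

One way to obtain such orders is to finish each slice before starting the next [6]. Darwiche [5] analyzed several classes of these constrained orders. For example, every backward slice-by-slice order has width less than $w_t+n\le 2n$, where the temporal bandwidth $w_t$ counts the variables that have a child in the next slice. He also found that min-fill often does better under such constraints than without them, and noted that the unconstrained heuristic gets much worse on longer spans [5, footnote 7]. Bilmes and Bartels [3] likewise warn that greedy heuristics can create cliques that stretch over many slices.

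These observations raise two questions. On which DBNs does the width of unconstrained min-fill stop growing? And when it stops, which structural parameter bounds it? We show that neither question has an effective answer:

1. No algorithm decides whether the min-fill orders of a given DBN have width bounded independently of T.
2. No computable parameter bounds this width on all the DBNs for which it is bounded.

Both statements hold when all tie-breaking choices are allowed, and also when ties go to the earliest slice.

The closest earlier lower bounds known to us concern the related min-degree heuristic. Berman and Schnitger [2] showed that unfavorable tie-breaking makes it polynomially suboptimal on toroidal grids. Cummings, Fahrbach and Fatehpuria [4] constructed graphs of size $O(N\log N)$ on which it always creates a clique of size N. Their "combs" are paths whose elimination joins the attached vertices, and our chains work in the same way. We also borrow an idea from timed automata, where allowing sums of clocks in tests leads to undecidability [1]. Our contribution is to make min-fill run such a computation on a graph that is periodic in one dimension, and to make halting stop the growth of its width.

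Section 2 states the main theorem. Section 3 simulates a counter machine by a system of clocks. Section 4 turns one step of that system into a greedy process on intervals, and Section 5 gives a DBN on which min-fill performs this process. Section 6 concludes. All proofs are in Appendix A.

## 2 The Min-Fill Heuristic

We work with the moral graph of a T-expansion. To *eliminate* a variable is to connect its neighbors pairwise and delete it. The *width* of an order is the largest number of neighbors that a variable has when it is eliminated.

The *fill* of a variable is the number of edges missing between its neighbors. A *min-fill order* always eliminates a variable of least fill. It is *earliest-first* if, among these variables, it always chooses one from the earliest possible slice.

We use two standard facts. Two remaining variables are adjacent exactly when some path joins them whose internal vertices have all been eliminated [8]. It is undecidable whether a two-counter machine halts when started with both counters zero [7].

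**Theorem 1** *There is an algorithm that maps each two-counter machine to a DBN with connected slices, of some size n, such that:*

1. *If the machine halts, then one constant bounds the width of every min-fill order of every expansion.*
2. *If the machine executes more than k instructions and $T=2^k$, then every earliest-first min-fill order of the T-expansion has width at least $nT/4$.*

**Corollary 1** *It is undecidable whether the min-fill orders of a given DBN have width bounded independently of T. The same holds for its earliest-first min-fill orders.*

**Corollary 2** *For every computable function f from DBNs to integers, there is a DBN $\mathcal N$ whose min-fill orders have bounded width, but which has an expansion on which every earliest-first min-fill order has width greater than $f(\mathcal N)$.*

The construction works as follows. Min-fill divides the time axis into cells and merges them in pairs, doubling their length in each round. Every cell holds the same machine state, stored in the positions of a few variables that have not yet been eliminated. Each round advances the computation by one step. When the machine halts, min-fill empties one cell completely. This makes it cheap to empty a neighboring cell, and the whole network is then consumed without further merging.

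## 3 Clocks

Our intermediate model of computation is tailored to the areas that min-fill will compare.

**Definition 1** *A clock system has finitely many clocks, each assigned to side 1 or side 2. Each side has one clock called its ruler, whose value is always $z=1/3$. Every other clock is ordinary. An ordinary clock has an integer age $\alpha\ge0$ and the value*
$$z=\tfrac13+\tfrac16\left(-\tfrac12\right)^{\alpha}.$$
*At step $k=0,1,\ldots$, the position of a clock on side s is $y=z$ if $k+s$ is even, and $y=1-z$ otherwise.*

*Each ordinary clock i has a rational weight $a_{i,S}\ge0$ for every nonempty set S of clocks. Put*
$$\kappa_{i,S}=y_i(1-y_i)-\Big(\min_{j\in S\cup\{i\}}y_j\Big)\Big(1-\max_{j\in S\cup\{i\}}y_j\Big)\ \ge 0,$$
$$\Delta_i=\sum_S a_{i,S}\,\kappa_{i,S}-b(z_i),\qquad 
b(z)=\begin{cases}z(\tfrac13+z)&z\le\tfrac13,\\ (1-z)(\tfrac23-z)&z\ge\tfrac13.\end{cases}$$
*If $\Delta_i>0$, clock i is reset, meaning that it has age 0 at the next step. Otherwise its age increases by one.*

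The values at ages $0,1,2,3,\ldots$ are $1/2,1/4,3/8,5/16,\ldots$. A clock that is not reset passes from z to $(1-z)/2$.

**Proposition 1** *From a two-counter machine one can compute a clock system with initial ages at most 9, an ordinary clock h, and a rational $c>0$ with the following properties.*

*There is a $k^*\in\{1,2,\ldots,\infty\}$ that is finite exactly when the machine halts, and is at least the number of instructions it executes. Clock h has age 0 before step $k^*$ and age 1 at step $k^*$. At every step $k<k^*$, each ordinary clock i satisfies:*

- **(C1)** *$|\Delta_i|\ge c\,2^{-k}$.*
- **(C2)** *If i has age 0 and is not reset, its weights sum to at most $1/2$ after omitting those $a_{i,\{j\}}$ for which j is the ruler of i's side or is reset at this step.*

We fix this system from now on.

## 4 Tracks

A *track* divides an interval, called a *cell*, into *blocks* by means of *cuts*. Removing a cut merges its two blocks. Every clock has two tracks, its *lead* and its *copy*.

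Each track has a list of *terms* $(a,S)$, where a is a weight and S is a set of other tracks. If a cut of the track separates blocks I and I′, its *cost* is
$$\sum_{(a,S)} a\cdot\operatorname{area}\{(x,x')\in I\times I':\ \text{no track in } S \text{ has } x,x' \text{ in one block}\}.$$
We say that the excluded points of the rectangle $I\times I'$ are *covered* by S.

Choose a rational $\eta>0$ such that $\eta(1+\sum_S a_{i,S})\le1/2$ for every ordinary clock i. The terms are as follows.

| Track | Terms |
|---|---|
| Lead of a ruler | $(90,\emptyset)$ |
| Lead of an ordinary clock i | $(108,\emptyset)$; $(\eta,\{\text{lead of the ruler on } i\text{'s side}\})$; and $(\eta a_{i,S},\{\text{copies of the clocks in } S\})$ for each S |
| Copy of any clock i | $(148,\emptyset)$; $(300,\{\text{lead of } i\})$ |

A cell is *settled for step k* if both tracks of every clock i have exactly one cut in it, at the relative position $y_i$ of that step. Joining two settled cells of length 1 gives a *doubled cell* $[0,2]$. There, each track of i has a *middle* cut at 1 and two *outer* cuts at $y_i$ and $1+y_i$.

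Every cut in a doubled cell, or in a settled cell of length 1, costs at least 20. Every cut in a settled cell of length 2 costs at least 80. Put
$$\tau_k=\tfrac12\,\eta\min(c,\tfrac1{12})\,2^{-k}.$$

**Proposition 2** *Let $k<k^*$ and start from the doubled cell for step k. Repeatedly remove a cut whose cost is within $\tau_k$ of the minimum. Suppose that the first cut removed from each ruler's lead is the middle one. Then the cell becomes settled for step $k+1$, and until it does, it contains a cut of cost at most 74.*

## 5 The Network

Slice t occupies the interval $[(t-1)L_0,tL_0]$ of a line, for an integer $L_0$ chosen below. There are m *types*, and every unit interval carries one root variable of each type. These variables are called *inputs*.

The other variables belong to *chains*. A chain has a set of types and a set of cuts at integer points. Its cuts are the same in every slice and include the slice's right end. A cut at the end of a slice has four variables, and any other cut has one. The parents of a cut variable are:

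- the inputs of the chain's types in the block to its left;
- the variables of the chain's preceding cut, if there is one;
- the earlier variables of its own cut.

The moral graph is thus a union of cliques, one for each block of each chain. Eliminating the variables of a cut merges the cliques on its two sides.

Choose an integer $N\ge10$ such that $aN/2$ is an integer for every term weight a. Put $M=19N^2$ and $d=19N$, so that $d^2=19M$. The types are:

- d *core* types.
- J *couples* of types $(P_e,Q_e)$, for $1\le e\le J$. The first $J_0=39M$ are *trigger couples*. The rest are divided among the terms, a term of weight a owning $aM/2$ couples.
- Types $Z_j$, for $J_0\le j\le J$.

Two non-core types are *linked* if they belong to different couples, or if one is $Z_j$ and the other belongs to a couple $e\le j$.

Every chain has all the core types. Its other types and its cuts are as follows.

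- There is a *frame chain* for the empty set of non-core types, for each single non-core type, and for each two linked types. Frame chains are cut only at the ends of slices.
- Each track has a *head chain*, which has the couples owned by the track's terms.
- If couple e is owned by a term $(a,S)$, each track in S has a *follower chain* with that track's head types and couple e. The lead of h also has such a follower for each trigger couple.

The chains of both tracks of clock i are cut at the end of each slice, and at the relative position $y_i$ of step 0 within it.

Finally, let $\sigma$ be 24 times the number of chains. Let $L_0$ be a multiple of $3\cdot2^{10}$ with
$$L_0\ge\sigma(4m+\sigma)/\tau_0.\tag{1}$$
All cuts then lie at integer points. Each slice is connected, because every input belongs to a frame chain and every cut variable has a core input of its slice as a parent.

**Definition 2** *Let $k\le k^*$ and $L=2^kL_0$. A level-k configuration is a graph obtained from an expansion by eliminating whole cuts, including all cuts at its right end, such that:*

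1. *The line is divided into short cells of length L and long cells of length 2L. Every frame chain is cut exactly at the boundaries between cells.*
2. *All chains of a track have the same cuts, and these include the boundaries.*
3. *With L as the unit of length, each short cell is settled for step k, and each long cell is at some stage of the process in Proposition 2.*

The next two propositions describe min-fill before and after it first eliminates an input.

**Proposition 3** *When a min-fill order first eliminates an input, it does so from a level-k configuration for some $k\le k^*$. Each earlier variable had at most $2m2^kL_0+\sigma$ neighbors when eliminated. Moreover, if $T=2^j$ with $j<k^*$, every earliest-first min-fill order reaches a configuration with a single cell.*

**Proposition 4** *If a min-fill order eliminates an input from a level-k configuration, then this variable and every later one have at most $2m2^kL_0+\sigma$ neighbors when eliminated.*

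## 6 Conclusion

Constraining min-fill to proceed slice by slice guarantees width below 2n [5]. Without the constraint, and with worst-case or earliest-first tie-breaking, one cannot decide whether the width is bounded. Nor can one compute a bound when promised that one exists. In particular, no test on finitely many spans, chosen computably from the network, can always settle the matter.

Our networks are very large, and their temporal edges are not all persistence edges. The lower bound concerns spans that are powers of two. We leave open whether boundedness is decidable for random or best-case tie-breaking, for networks with only persistence edges, and for min-degree.

## A Proofs

### Proof of Proposition 1

**Timers.** A *timer* consists of four ordinary clocks: a main clock and a companion on each side. It is *valid with age* $\alpha\ge1$ if both main clocks have age $\alpha$ and both companions have age $\alpha-1$. A main clock i and its companion i′ then satisfy
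$$z_i=(1-z_{i'})/2,\qquad 2^{-\alpha}=(-1)^\alpha(6z_i-2).\tag{2}$$

We first simulate the machine by a finite control that makes one transition per step. A state may *command* a clock: if it does so at step k, the clock has age 0 at step $k+2$. To *restart* a timer at step k, the control commands its main clocks at step k and its companions at step $k+1$. A state may also branch on the test
$$\alpha_1-\alpha_2\le\alpha_3+j,\qquad j\in\{2,6\},\tag{3}$$
applied to the ages of three valid timers.

Each counter has four timers, and its value v is stored as $\alpha_1-\alpha_2=2v+8$. Initially $\alpha_1=9$ and the other timer ages are 1. To test for zero, restart the third timer and apply (3) with $j=6$ when $\alpha_3=2$.

To increment, or to decrement a positive counter, take $j=2$ or $j=6$ respectively. Restart the third timer and apply (3) at $\alpha_3=2,4,\ldots$. The first success occurs at $\alpha_3=2v+8-j$. Restart the fourth timer two steps later. Then $\alpha_3-\alpha_4=2v+12-j$, which encodes the new value, and the two pairs of timers exchange roles.

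The control also remembers the parities of the ages. By duplicating states and inserting idle states between instructions, we arrange that:

- the start state is idle, and no state is its own successor;
- each outcome of a branch is a state with no other predecessor;
- commands to the same clock are at least three steps apart.

Test (3) holds exactly when
$$G=2^j2^{-\alpha_1}-\tfrac34\,2^{-\alpha_2}2^{-\alpha_3}$$
is positive. In either case $|G|\ge2^{j-2}2^{-\alpha_1}\ge2^{-k-9}$.

**Flags.** A *flag* is an ordinary clock whose age will always be 0 (*off*) or 1 (*on*). Each flag f has a set $\mathrm{Pre}(f)$ of states. There are three kinds:

- a flag for each state, where Pre is the set of its predecessors;
- a command flag for each clock of a timer, on the side opposite to that clock, where Pre is the set of states that command it;
- a dummy flag, where Pre is empty.

Initially only the start state's flag is on. Clock h is the flag of the halting state. The *guard* $G_f$ is G or $-G$ for the two outcomes of a branch, and is 1 for all other flags. We want f to be on at the next step exactly when the current state is in $\mathrm{Pre}(f)$ and $G_f>0$. This never requires a flag to be on twice in succession.

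If f is off, then $b(z_f)=1/12$ and
$$\kappa_{f,\{i\}}=\tfrac14-\tfrac12z_i,\qquad \kappa_{f,\{i,l\}}=\tfrac14-z_iz_l\quad\text{for } i,l \text{ on opposite sides.}$$
By (2) and the known parities, $-G_f$ is a rational linear combination of 1, values $z_i$, and at most one product $z_iz_l$, where i and l can be taken on opposite sides. The substitution $z_i=(1-z_{i'})/2$ reverses the sign of a coefficient. Apply it where needed, first to the product and then to the linear terms, to make all nonconstant coefficients nonpositive. This gives
$$-G_f=g_0+\sum_S g_S\,\kappa_{f,S},\qquad g_S\ge0,$$
whenever f is off and the timers involved are valid.

For a small rational $\gamma>0$, give f these weights:

- $\gamma g_S$ on each such set S;
- $1+12\gamma g_0$ on the ruler of its side;
- $8\gamma(|g_0|+1)$ on the flag of each state outside $\mathrm{Pre}(f)$;
- 3 on the dummy flag.

Choose $\gamma$ so that the ruler's weight is positive and the weights of the first and third kinds sum to at most $1/2$.

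Suppose f is off. Then $\kappa$ is $1/12$ for the ruler, 0 for a flag that is off, and $1/8$ for a flag that is on. Hence $\Delta_f=-\gamma G_f$ if the current state is in $\mathrm{Pre}(f)$, and $\Delta_f\ge\gamma$ otherwise. Suppose instead that f is on. Then the dummy flag contributes $3/16$ while $b(1/4)=7/48$, so f is reset.

**Commands.** A clock of a timer has weight 2 on its command flag and no other weight. If its value is z, then $\kappa=z(\frac12-z)$ when the flag is off, and $\kappa=z(\frac34-z)$ when it is on. We claim that
$$2z(\tfrac12-z)<b(z)<2z(\tfrac34-z)\qquad\text{for }\tfrac14\le z\le\tfrac12.$$
For $z\le1/3$, these inequalities say $2/9<z<7/18$. For $z\ge1/3$, the first gap is $3z^2-\frac83z+\frac23\ge\frac2{27}$. The second is $-3z^2+\frac{19}6z-\frac23$, which is concave and has endpoint values $1/18$ and $1/6$. Thus the clock is reset exactly when its flag is on, with a fixed margin.

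By induction on k, the system follows the control, and the margins above give (C1). Condition (C2) holds for flags because the dummy flag is always reset. It holds for the clocks of timers because their commands are at least three steps apart. □

### Proof of Proposition 2

The cuts of a copy always include those of its lead. Indeed, a cut that the lead still has costs the copy at least $448\cdot\frac3{16}=84$, and we will see that a cut of cost at most 74 is always available. Any other cut of the copy costs 148 times the area of its rectangle, and hence at least 27.75. Note also that the terms involving $\eta$ add at most $1/2$ to a cost.

When discussing a clock, we reflect the cell if necessary so that $y=z$ on that clock's side. Its three rectangles initially have area $z(1-z)\in[\frac3{16},\frac14]$.

**Rulers.** The cuts of a ruler's lead initially cost 20, and all other cuts cost at least 20.25. The first two moves therefore remove the middle cuts of these two leads. The remaining cuts of such a lead, at $1/3$ and $4/3$, cost 30 and 60. So the one at $1/3$ is the next that it loses.

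**The first move of an ordinary lead.** While some ordinary lead still has three cuts, there is a cut of cost at most 27.5. Each ordinary lead therefore makes its first move before any copy moves, and before any ruler's lead moves again.

At that time the ruler's lead has blocks $[0,\frac13]$, $[\frac13,\frac43]$ and $[\frac43,2]$. It covers the following areas.

| | Either outer rectangle | Middle rectangle |
|---|---|---|
| $z\le1/3$ | $z(\frac13-z)$ | $\frac23z$ |
| $z\ge1/3$ | $(z-\frac13)(1-z)$ | $\frac13(1-z)$ |

In both rows the difference is $b(z)$. The copies of a set S cover area $\kappa_{i,S}$ of either outer rectangle, and none of the middle one. Thus the middle cut costs exactly $\eta\Delta_i$ more than either outer cut. By (C1), an outer cut is removed first exactly when clock i is reset.

**The second move of an ordinary lead.** If an outer cut was removed, the other costs at most $108z(1-z)+\frac12$, while the middle cut now costs at least $108z$. The other outer cut is therefore removed, leaving the cut at 1.

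If the middle cut was removed, the rectangles at z and $1+z$ have areas z and $1-z$. For $z\le3/8$, the cut at z goes next.

The only other case is $z=1/2$, where both cuts cost between 54 and 54.5. When either is removed, no cut of cost at most 50 remains in the cell. Both tracks of the ruler then have only the cut at $4/3$, since their moves cost at most $148/3$. Both tracks of each reset clock have only the cut at 1, since their moves cost at most 37. We compare the terms:

- A track cut only at $4/3$ leaves area $1/12$ of the left rectangle uncovered, and area $5/12$ of the right one. The ruler's terms therefore favor the left cut by at least $\eta/3$.
- A track cut only at 1 treats the two rectangles alike.
- By (C2), the other terms have total weight at most $\eta/2$. They change the difference by at most $\eta/4$.

The left cut is cheaper by at least $\eta/12>\tau_k$, so it is removed.

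**The result.** A lead ends with its cut at 1 if its clock is reset, and at $1+z$ otherwise. The relative positions are $1/2$ and $1-(1-z)/2$, as required for step $k+1$. A copy removes the same two cuts as its lead. In either order their rectangles have area at most $1/2$, so these moves cost at most 74. The last cut of a track costs at least 80 and is not removed before the cell is settled. □

### Two Lemmas on Configurations

Fix k and $L=2^kL_0$. Let $\mu(v)$ be the number of edges missing between *input* neighbors of v, divided by $ML^2$.

In a level-k configuration, and during the removals described in Lemma 2, a variable has at most $4mL$ input neighbors and $\sigma$ other neighbors. By (1), its fill exceeds $\mu(v)ML^2$ by at most
$$\sigma(4mL+\sigma)\le\tau_kL^2.\tag{4}$$
So min-fill chooses a variable whose $\mu$ is within $\tau_k$ of the minimum.

A *frame cut* consists of the variables of all frame chains at one point. A *track cut* consists of the variables of all chains of one track at one point.

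**Lemma 1** *In a level-k configuration, with L as the unit of length:*

1. *The least $\mu$ in a frame cut between cells of lengths $\ell,\ell'$ is $19\ell\ell'$.*
2. *The least $\mu$ in a track cut inside a cell is the cost of that cut.*
3. *Every variable of a track cut on a boundary has $\mu>80$.*
4. *If a cut of the lead of h divides a cell into lengths $\ell,\ell'$, every input of that cell has $\mu\ge(78-2/M)\ell\ell'$. If the cell is settled, its inputs of type $Z_{J_0}$ have $\mu=78\ell\ell'$.*

*In particular, every variable has $\mu\ge5$.*

Inputs of different cells are nonadjacent. This gives part 1, since $d^2=19M$. It also gives part 3, since a track's chains have at least $90M$ types and its blocks have length at least $1/4$.

Within a cell, the frame chains join all core and couple inputs, except that they never join a $P_e$ to a $Q_e$. Such inputs are adjacent exactly when they share a block of a chain containing couple e. Each couple owned by a term $(a,S)$ therefore gives the head's cut variable $2L^2$ missing edges per unit of area not covered by S. There are $aM/2$ such couples, and followers have at least as many missing edges as their head. This proves part 2.

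For part 4, each trigger couple has $2\ell\ell'L^2$ missing edges across the given cut. Every input is adjacent to all inputs of its cell in all trigger couples but at most one. In a settled cell, an input of type $Z_{J_0}$ sees these missing edges for all $39M$ trigger couples, and no others between inputs.

The final claim follows because $\ell\ell'\ge3/16$ in part 4, and every cost is at least $90/16$. □

**Lemma 2** *Suppose min-fill eliminates, from a configuration, a variable of a frame cut between two short cells, or of a track cut inside a cell where that track has another cut. Then it eliminates the rest of that frame cut or track cut before anything else.*

The first elimination joins the core inputs across the frame cut, or the head's inputs across the track cut. Every other chain involved has at most two further types. The remaining variables of the cut thus have $\mu\le(4d+4)/M<1$ in the first case, and $\mu\le2/M$ in the second.

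Meanwhile all other variables keep $\mu\ge5$. For another frame cut, count core inputs across its boundary. For another track cut, count the couples of its term with $S=\emptyset$, which no other track and no frame chain can join. For an input, count trigger couples across a cut of the lead of h that is not being removed. □

### Proof of Proposition 3

The cut variables at the right end of the expansion have fill zero, and all other variables have positive fill. They are therefore eliminated first, leaving a level-0 configuration in which all cells are short.

Suppose we have reached a level-k configuration in which all cells are short. We use Lemmas 1 and 2 throughout.

If $k=k^*$, then $z_h=1/4$ and some input has $\mu=78\cdot\frac3{16}<15$. Every cut variable has $\mu\ge19$, so an input is eliminated next.

Let $k<k^*$, so that $z_h=1/2$. In short and doubled cells, inputs have $\mu>19.4$ and track cuts have $\mu\ge20$. A frame cut has least $\mu$ equal to 19 between two short cells, and at least 38 otherwise. Min-fill therefore merges adjacent short cells for as long as it can. If a short cell is left over, it contains an input with $\mu=19.5$, while all cut variables have $\mu\ge20$. An input is then eliminated next.

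Otherwise all cells are doubled. Frame cuts now have $\mu\ge76$, and track cuts on boundaries or in settled long cells have $\mu\ge80$. Until all cells are settled, min-fill therefore either eliminates an input or removes a track cut in an unsettled cell. The cost of that cut is within $\tau_k$ of the least cost in its cell.

To apply Proposition 2, we check its hypothesis on rulers. Let the head of a ruler's lead have s types. In a doubled cell, its three cuts have exactly the same number of missing edges between inputs. The outer cuts have one variable each, because $2^k/3$ and $2^{k+1}/3$ are not integers. The middle cut has four.

A middle variable thus has $sL+1$ further missing edges. An outer variable has at least $4sL/3>sL+1$, between the four middle variables and the inputs of the outer block. The outer variables of followers have at least as many. So the middle cut is removed first, as required.

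Consequently, either an input is eliminated from a level-k configuration, or we reach a level-$(k+1)$ configuration in which all cells are short. Every variable eliminated so far had its input neighbors within an interval of length 2L. This proves the first two claims.

Now let $T=2^j$ with $j<k^*$, let the order be earliest-first, and consider a level $k<j$. The number of short cells is even. The least fill at a boundary between two of them is exactly $(dL+4)^2$, except that it is smaller next to the first or last cell of the line. The first and last pairs are therefore merged first, and the others are then paired from left to right. No short cell is left over.

Since $k+1<k^*$, clock h is reset and its lead keeps the middle cut. Inputs in long cells thus have $\mu>77$, and none is eliminated before all cells are settled. After j rounds a single cell remains. □

### Proof of Proposition 4

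Let H be the configuration. We apply the path characterization of adjacency to H, counting only variables eliminated from H onward. A variable is *interior* to a cell if it is an input of the cell or belongs to a cut strictly inside it.

We show that cells are emptied one at a time. A *stage* is given by an interval R of cells, initially empty, and a cell C, which is next to R if R is nonempty. All variables interior to cells of R or on boundaries between them have been eliminated. They form a connected set in H.

Let $\mathbf A$ consist of the variables interior to C or on the boundary between C and R. Let $\mathbf B$ consist of the variables on the at most two boundaries that separate $R\cup C$ from the other cells. The stage begins with exactly one further variable eliminated. This is an input of C if R is empty, and a variable on the boundary between C and R otherwise.

We claim that the rest of $\mathbf A$ is eliminated before any other variable. Suppose this has held so far and some variable of $\mathbf A$ remains. Let x be the number of remaining inputs of C, and put $\beta=dL/4$, so that $\beta^2>ML^2$. We have three estimates.

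- A remaining variable outside $\mathbf A\cup\mathbf B$ has fill at least $5ML^2$ by Lemma 1, because its input neighbors have gained no edges.
- A variable of $\mathbf A$ has all its neighbors in $\mathbf A\cup\mathbf B$, which contains at most $\sigma$ cut variables. Its fill exceeds its number of missing edges between inputs by at most $\sigma(x+\sigma)\le L^2$.
- A variable $v\in\mathbf B$ has at least $\beta$ input neighbors outside $R\cup C$, none adjacent to $\mathbf A$. Its fill is at least $\beta$ times its number of neighbors in $\mathbf A$.

Moreover, each $v\in\mathbf B$ is joined to all core inputs of some block in C, either directly or through R and the first variable of the stage. There are at least $\beta$ of these inputs.

**Case 1: a core input of C has been eliminated.** In H, a core input is adjacent to every other input of its cell. The remaining inputs of C therefore form a clique, and variables of $\mathbf A$ have fill at most $\sigma(x+\sigma)$.

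Consider $v\in\mathbf B$. Either all core inputs of its block remain, or v is adjacent to all x remaining inputs. If $x=0$, it is adjacent to all remaining variables of $\mathbf A$. Its fill is thus at least $\beta\min(\beta,\max(x,1))$. This exceeds $\sigma(x+\sigma)$, since $\beta^2>L^2$ and, by (1), $\beta>\sigma(\sigma+1)$. So the next variable lies in $\mathbf A$.

**Case 2: no core input of C has been eliminated.** Every variable outside $\mathbf A$ has fill above $ML^2$. It suffices to find a variable of $\mathbf A$ whose missing edges between inputs all belong to one couple, since its fill is then at most $5L^2$.

If no input of a Z type remains in C, then one of type $Z_J$ has been eliminated, and the remaining inputs form a clique. Otherwise let j be the least index for which an input u of type $Z_j$ remains.

If an input of a couple $e\le j$ has been eliminated, the only edges missing among the remaining inputs belong to couple e. If another input of type $Z_j$ has been eliminated, then u has fill zero, since the two have the same closed neighborhood in H. Assume that neither has happened.

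Then u can have gained neighbors only through R. These new neighbors form a clique. The inputs among them belong to couples beyond j or have types $Z_{j'}$ with $j'>j$, so they are adjacent to all the original input neighbors of u. Hence the edges missing between input neighbors of u belong to couples $1,\ldots,j$.

If $j>J_0$, an input of type $Z_{j-1}$ has been eliminated. Only couple j can then have such missing edges, and u will do. If $j=J_0$ and no trigger couple has a missing edge, u will do again. This includes the situation where R is empty and $j=J_0$, because the first input eliminated was then adjacent to all trigger inputs of C.

It remains to consider $j=J_0$, with R nonempty and an edge missing in a trigger couple e. Consider the two frame chains whose only non-core type is $P_e$ or $Q_e$. One of them still has all its variables on the boundary between C and R, since otherwise the couple would be joined through R. Say it is the chain for $P_e$, and take one of these variables.

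Its input neighbors are the core inputs, the $P_e$ inputs, and a clique of inputs reached through R. Core inputs are adjacent to all inputs of C, and $P_e$ inputs are adjacent to all except those of type $Q_e$. So its missing edges between inputs belong to couple e. This proves the claim.

When $\mathbf A$ is exhausted, the input neighbors of each variable of $\mathbf B$ lie in a single block. Its fill is at most $L^2$. If any cells remain, the next variable therefore lies in $\mathbf B$, and its elimination starts the next stage.

In every stage, the neighbors of an eliminated variable lie in $\mathbf A\cup\mathbf B$, which has at most $2mL+\sigma$ members. □

### Proof of Theorem 1

The DBN of Section 5 is computable from the machine. If the machine halts, Propositions 3 and 4 bound the width of every min-fill order by $2m2^{k^*}L_0+\sigma$.

If the machine executes more than k instructions, then $k<k^*$. For $T=2^k$, Proposition 3 shows that every earliest-first min-fill order reaches a configuration with a single cell. There, all inputs of core types and of types $P_1,\ldots,P_J$ form a clique. Since $m\le d+3J$, the width is at least $mL_0T/3-1$. This is at least $nT/4$, by $n\le mL_0+\sigma$ and (1). □

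### Proof of Corollaries 1 and 2

By Theorem 1, the width is bounded exactly when the machine halts. This holds whether we take all min-fill orders or only the earliest-first ones, which proves Corollary 1.

Suppose Corollary 2 failed for some f. Given a machine, compute its DBN $\mathcal N$ and a k with $2^k>4f(\mathcal N)$. If the machine halted after more than k instructions, Theorem 1 would make $\mathcal N$ a network of the kind assumed not to exist. Running the machine for k instructions would therefore decide whether it halts. □
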